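# Optimal Latent Size for Smooth Targets: A Quarter-Power Law for Quantized Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Transition Diffusion (QTD; Huang et al., 2025) samples a smooth sub-Gaussian density on $\mathbb R^d$ to total variation error $\epsilon$ by running a discrete diffusion on about $d\log_2(d/\epsilon)$ bits. We determine how far this number can be reduced. For $H$-smooth, $\sigma$-sub-Gaussian targets with $\kappa=H\sigma^2$, the optimum is
$$(1+o(1))\,\frac d2\log_2\frac{\kappa\sqrt d}{\epsilon},$$
which corresponds to about $\sqrt{\kappa/\epsilon}\,d^{1/4}$ levels per coordinate. Changing only the last step of QTD attains it. The lower bound allows any encoder, any latent sampler, and any learned decoder of polynomial size. It also covers decoders of unlimited size with product or Gaussian outputs. Even strongly log-concave targets of condition number 3 require $(\frac14-o(1))\,d\log_2 d$ bits. For variable-length latents, the optimal expected length as $\epsilon\to0$ is $(1+o(1))\frac d2\log_2\big(\kappa\sqrt{d\min\{d,\ln(1/\epsilon)\}}\big)$, including the case of exact generation.

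## 1 Introduction

Discrete diffusion models (Campbell et al., 2022; Lou et al., 2024) generate data by reversing a Markov chain on a finite space. Uniformization simulates such a chain without time-discretization error (Chen and Ying, 2024). Huang et al. (2025) bring this advantage to continuous data. Their method, QTD, rounds each coordinate to one of $K=\tilde\Theta(d/\epsilon)$ levels, generates the resulting $n=d\log_2K$ bits by discrete diffusion, and returns a uniform point of the selected cell. It uses $\Theta(n\ln(n/\epsilon))=\Theta(d\ln^2(d/\epsilon))$ score evaluations in expectation, each with $n$ input bits and $n$ outputs.

Recent lower bounds concern the number of score evaluations on a given state space (Xun and Price, 2026; Dmitriev et al., 2026; Chen and Wang, 2026). In QTD the state space is a design choice, so one must also ask how small $n$ can be. Two obstacles arise. **(1) A decoder can do much more than fill a cell.** It can be learned from the data, and its output laws can overlap and be anisotropic. Counting the cells of a partition therefore gives no general lower bound. **(2) Existing information bounds are too small.** The converses of Li and El Gamal (2016) and Liu (2026) remain valid when encoder and decoder share free randomness. In that model $O(d)$ expected bits suffice at fixed $\kappa$, so those arguments cannot detect a cost of order $d\ln d$.

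We show that this cost is real and find its leading constant. The contributions are as follows.

- We prove that every decoder class of polynomial complexity needs $(1-o(1))\frac d2\log_2(\kappa\sqrt d/\epsilon)$ latent bits. No choice of quantizer and such a decoder therefore improves the $d\ln^2(d/\epsilon)$ cost of the QTD schedule by more than a constant factor.
- We match the bound with the original rounding rule and triangular output noise. At fixed $\kappa$, the number of levels falls from $\tilde\Theta(d/\epsilon)$ to $\tilde O(d^{1/4}/\sqrt\epsilon)$.
- We determine the optimal expected length of variable-length latents. At fixed $\kappa$, the coefficient of $d\log_2d$ is $1/4$ for every inverse-polynomial error and rises to $1/2$ for exact generation.

## 2 Preliminaries

Throughout, $c,C$ denote positive absolute constants, $\gamma=\mathcal N(0,I_d)$, and $B(x,r)$ is a closed Euclidean ball, with $B_r=B(0,r)$. Appendix A lists the recurring notation.

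**Problem setup.** A probability density $p=e^{-f}$ is *$H$-smooth* if $f\in C^2$ and $\|\nabla^2f\|\le H$ in operator norm. It is *$\sigma$-sub-Gaussian* if $\mathbb E_pe^{u\cdot x}\le e^{\sigma^2|u|^2/2}$ for all $u$. Let $\mathcal P(H,\sigma)$ be the class of densities with both properties. Up to rescaling, it depends only on $d$ and $\kappa=H\sigma^2$.

**Decoders.** A *decoder* assigns a law $\nu_z$ on $\mathbb R^d$ to each binary string $z$. Together with a *latent law* $q$ on strings, it generates $\hat p=\sum_zq(z)\nu_z$. The decoder has unlimited private randomness. Any randomness it shares with the latent sampler counts as part of $z$.

A class of decoders has *complexity* $P\ge1$ if, for every $j$, its members together assign at most $2^{P+j}$ distinct laws to strings of length $j$. Examples are:

- a single fixed decoder;
- all networks of a given architecture whose weights occupy $P$ bits;
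- all lookup tables from strings into a dictionary of $2^P$ laws.

In our lower bounds the class is fixed first. The member of the class and the law $q$ may then depend arbitrarily on the target.

**Cost of truncated uniformization.** On $n$ bits, the schedule in Theorem 4.1 of Huang et al. has horizon $T=\ln(n/\epsilon)$ and stops at $T-\delta$, where we take $\delta=\epsilon/n$. At time $s$, its evaluation rate lies between $2n$ and $3n/\min\{1,T-s\}$. Its expected number of evaluations thus lies between
$$2n(T-\delta)\quad\text{and}\quad3n\big(T+\ln(1/\delta)\big).\tag{1}$$

## 3 Decoders for Quantized Diffusion

This section presents a better decoder for the QTD grid, a construction of hard targets, and two multiscale decompositions.

### 3.1 Triangular Dequantization

Let $W$ have independent coordinates with density $\Lambda(u)=(1-|u|)_+$. Each coordinate is a sum of two uniform variables on $[-\frac12,\frac12]$, whereas QTD adds only one.

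> **Algorithm 1: QTD with triangular dequantization**
>
> 1. Divide $[-L,L]^d$ into $K^d$ cubes of side $l=2L/K$, where $K\ge2$ is a power of two.
> 2. Generate the binary index of a cube, with the law induced by $p$ conditioned on $[-L,L]^d$. This is the law that the discrete diffusion in QTD targets.
> 3. Return the center of that cube plus $lW$.

Let $\mathsf Q$ be the Markov operator that moves a point to the center of its cell in the grid $l\mathbb Z^d$ and then adds $lW$.

**Lemma 3.1.** *If $p$ is $H$-smooth, then $\mathrm{TV}(\mathsf Qp,p)\le C_0Hl^2\sqrt d$ for an absolute constant $C_0$.*

The proof is in Appendix C. Triangular noise is classical in dithered quantization (Gray and Stockham, 1993). The density $\mathsf Qp$ is a multilinear frequency polygon, and the second-order accuracy of frequency polygons in fixed dimension is also classical (Scott, 1985). The point of the lemma is the factor $\sqrt d$, since adding the coordinatewise errors would give $d$. We recover the cancellation by quantizing the coordinates in a random order.

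### 3.2 Targets That Force Localization

The hard target is a Gaussian multiplied by $e^{ag}$, where $g$ is a random field with variance of order one and frequency $\lambda$ per coordinate. The Hessian of $g$ has norm about $\lambda^2\sqrt d$, so smoothness permits $\lambda^2\approx H/(a\sqrt d)$.

The field decorrelates at distance about $1/\lambda$. A decoder output that is spread over many balls of this radius averages the field out, even if it is the best of exponentially many candidates. Useful outputs must therefore put mass on few such balls. Each ball has Gaussian mass at most about $(\lambda^2d)^{-d/2}$, so about $(H\sqrt d/a)^{d/2}$ outputs are needed. The next lemma makes this precise.

**Lemma 3.2.** *There are absolute constants $a_0,c>0$ with the following property. Let $H\ge2$, $\beta\ge1$, $N\ge1$, $0<a\le a_0$ and $\ell\ge\ln(dHN\beta/a)$. For every family $\mathcal F$ of at most $2^N$ laws, there is $p=e^{-f}\in\mathcal P(H,2)$ with $\|\nabla^2f-I\|\le H/4$ such that the following holds. If*
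$$\ln M\le\frac d2\ln\frac{cH\sqrt d}{a\,\ell^{3/2}}-20\ell-3\beta^2,\tag{2}$$
*then every $\mu=\sum_{j=1}^Mq_j\nu_j$ with $\nu_j\in\mathcal F$, $q_j\ge0$ and $\sum_jq_j\le1$ satisfies*
$$\sum_jq_j\le e^{-a\beta/16}+e^{-2\ell}+2e^{3\beta^2}\sup_A\big(\mu(A)-p(A)\big).\tag{3}$$

The proof is in Appendix D. The parameter $\beta$ sets how far into the lower tail of $g$ we test, which lets one lemma handle both fixed and variable lengths.

The closest earlier construction is that of Baliga (2026), who perturbs a Gaussian by a random field with the same balance between amplitude and curvature. That paper shows that learning such a target to constant error takes $d^{\Theta(\sqrt d)}$ samples. We bound a different resource, of size $d^{\Theta(d)}$, and the new step is the localization of arbitrary mixture components. Our field is built from the random Fourier features of Rahimi and Recht (2007).

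### 3.3 Multiscale Decoding

A variable-length latent can use a fine grid on rare occasions. Li and El Gamal (2016) introduced this idea with uniform laws on dyadic cubes. For smooth targets we use triangular laws.

**Lemma 3.3.** *Let $p$ be $H$-smooth and $0<l_0\le(2Hd)^{-1/2}$. There is a random pair $(J,k)\in\mathbb Z_{\ge0}\times\mathbb Z^d$, independent of $W$, such that $\mathbb EJ\le7$ and $2^{-J}l_0(k+W)$ has law exactly $p$.*

Allowing a small error permits a much coarser scale, because every smooth density is very nearly a convolution.

**Lemma 3.4.** *Let $p$ be $H$-smooth, $1\le t\le d$ and $\alpha=8H\sqrt{dt}$. Let $\tau\sim\mathrm{Exp}(1)$ and $Z\sim\gamma$ be independent. There is a vector $Y$, independent of both, such that the law of $Y+\sqrt{2\tau/\alpha}\,Z$ is within $e^{-t}$ of $p$ in TV. Moreover, $\mathbb E|Y_i|\le2(\mathbb E_px_i^2)^{1/2}$.*

Both lemmas are proved in Appendix E.

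## 4 Theoretical Results

**General Assumptions.** The target lies in $\mathcal P(H,\sigma)$, where $H,\sigma$ are known and $\kappa\ge8$. Membership in this class is Assumptions [A2] and [A3] of Huang et al., and it implies their [A1] with $m_0=d\sigma^2$. The lower bounds need no score assumption, since they allow every latent law. The proofs for this section are in Appendix F.

**Theorem 4.1 (Fixed length).** *Let $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant, and put $n_*=\frac d2\log_2(\kappa\sqrt d/\epsilon)$.*

*(i) With $L=\sigma\sqrt{2\ln(2d/\epsilon)}$ and a suitable $K\le Cd^{1/4}\sqrt{\kappa\ln(2d/\epsilon)/\epsilon}$, Algorithm 1 has TV error at most $2\epsilon$ for every $p\in\mathcal P(H,\sigma)$. It uses at most $n_*+Cd\ln\ln(2d/\epsilon)$ bits.*

*(ii) For every decoder class of complexity $P$, there is $p\in\mathcal P(H,\sigma)$ with the following property. If a member of the class and a latent law on $\{0,1\}^n$ achieve $\mathrm{TV}(\hat p,p)\le\epsilon$, then*
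$$n\ge n_*-Cd\ln\ell_*-C\ell_*,\qquad\ell_*=\ln(\kappa dP/\epsilon).\tag{4}$$
*For $\kappa=8$, this $p$ is strongly log-concave with condition number at most 3.*

As $d\to\infty$, both bounds equal $(1+o(1))n_*$, uniformly in $\kappa$ and $\epsilon$, whenever $P\le\mathrm{poly}(\kappa d/\epsilon)\exp(d^{o(1)})$. The hard potential is itself simple: it is a quadratic plus a smoothly truncated sum of $\mathrm{poly}(\kappa dP/\epsilon)$ cosines.

A TV error $\epsilon'$ in Step 2 of Algorithm 1 adds at most $\epsilon'$ to the output error, so part (i) combines with the discrete sampler of QTD. Conversely, fix $\kappa$ and let $P$ be polynomial. By (1) and (4), the QTD schedule needs $\Omega(d\ln^2(d/\epsilon))$ evaluations to reach error $O(\epsilon)$ on the whole class, whatever the quantizer and decoder.

For two common output layers, no restriction on decoder size is needed.

**Corollary 4.2.** *Let $\epsilon\le\epsilon_0/9$. There is $p\in\mathcal P(H,\sigma)$ such that any mixture of $M$ product measures, or of $M$ Gaussians with arbitrary means and covariances, within $\epsilon$ of $p$ in TV has $\log_2M\ge(1-o(1))n_*$.*

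Algorithm 1 outputs a mixture of product measures, so the product case is tight. Variable lengths remove most of the dependence on $\epsilon$, but not the $d\ln d$ term.

**Theorem 4.3 (Variable length).** *Let $0\le\epsilon\le1/e$, $t=\min\{d,\ln(1/\epsilon)\}$ and $\bar n_*=\frac d2\log_2(\kappa\sqrt{dt})$.*

*(i) There is a single decoder, defined on a prefix-free set, such that every $p\in\mathcal P(H,\sigma)$ has a latent law with $\mathrm{TV}(\hat p,p)\le\epsilon$ and expected length at most $\bar n_*+Cd$.*

*(ii) Suppose that $t$ exceeds an absolute constant. For every decoder class of complexity $P$, there is $p\in\mathcal P(H,\sigma)$ for which $\mathrm{TV}(\hat p,p)\le\epsilon$ forces expected length at least*
$$(1-2/t)\big(\bar n_*-Cd\ln\bar\ell_*-C\bar\ell_*\big),\qquad\bar\ell_*=\ln(\kappa dP).$$

**Table 1.** Leading-order latent size for a fixed, sufficiently large $\kappa$.

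| Result | Setting | Bound | Bits |
|---|---|---|---|
| Huang et al. (2025) | fixed length | upper | $d\log_2(d/\epsilon)$ |
| Liu (2026) | fixed length, Gaussian targets | lower | $\Omega(d\log\kappa)$ |
| Theorem 4.1 | fixed length | both | $\frac d4\log_2(d/\epsilon^2)$ |
| Theorem 4.3 | variable length, $\epsilon=1/\mathrm{poly}(d)$ | both | $\frac d4\log_2d$ |
| Theorem 4.3 | variable length, $\epsilon=0$ | both | $\frac d2\log_2d$ |

The gap to earlier converses is inherent in their model. Stam's inequality and Lemma B.1 give $\mathrm{KL}(p\,\|\,\mathcal N(0,\sigma^2I))\le\frac d2\ln\kappa$ throughout the class. With free shared randomness, rejection sampling (Harsha et al., 2010) then needs only $O(d\ln\kappa)$ expected bits. We know of no earlier lower bound for this class that is superlinear in $d$ at fixed $\kappa$ and $\epsilon$.

## 5 Conclusion and Limitation

The latent size of QTD is optimal up to a constant factor, even among learned tokenizers. Triangular dequantization removes that factor to leading order, using about $d^{1/4}$ levels per coordinate at constant accuracy.

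These results bound the size of the latent space. Their consequence for score evaluations applies to the QTD schedule and is not a query lower bound for arbitrary samplers. For polynomial $\kappa$, $P$ and $1/\epsilon$, the upper and lower bounds still differ by $O(d\ln\ln d)$ bits. Finally, the latent law in Theorem 4.3(i) is constructed from the density, and we give no procedure for obtaining it from training samples.

## A Notation Summary

| Symbol | Meaning |
|---|---|
| $\mathcal P(H,\sigma)$, $\kappa$ | target class, and $H\sigma^2$ |
| $\nu_z$, $q$, $\hat p$ | decoder output, latent law, generated law |
| $P$ | complexity of the decoder class |
| $L$, $K$, $l$ | grid half-width, levels per coordinate, cell side |
| $\Lambda$, $W$, $\mathsf Q$ | triangular density, triangular noise, rounding followed by that noise |

## B Technical Lemmas

The three facts below are standard. We prove the first two for completeness.

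**Lemma B.1.** *If $p=e^{-f}$ is 1-smooth, then $\mathbb E_pe^{u\cdot\nabla f}\le e^{|u|^2/2}$ for all $u$. In particular, $\mathbb E_p|\nabla f|^2\le d$.*

*Proof.* Integrate $p(x-u)\ge p(x)e^{u\cdot\nabla f(x)-|u|^2/2}$ over $x$. For the second claim, average the bounds for $\pm u$ and let $u\to0$ along each axis. ∎

**Lemma B.2.** *Let $p$ be 1-smooth and let $b$ be a $C^1$ vector field. Then*
$$\mathbb E_p\big(\operatorname{div}(pb)/p\big)^2\le\mathbb E_p\|\nabla b\|_F^2+\mathbb E_p|b|^2.$$
*In particular, $\mathbb E_p(\Delta p/p)^2\le2d$.*

*Proof.* Put $Db=\operatorname{div}b-b\cdot\nabla f$. For smooth, compactly supported $b$, two integrations by parts give
$$\mathbb E_p(Db)^2=-\mathbb E_p[b\cdot\nabla Db]=\mathbb E_p\Big[\sum_{i,j}\partial_ib_j\,\partial_jb_i+b^\top\nabla^2f\,b\Big].$$
This implies the inequality. Mollification extends it to compactly supported $C^1$ fields, and cutoffs with Fatou's lemma give the general case. For the last claim, take $b=-\nabla f$. ∎

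**Lemma B.3** (Boucheron et al., 2013, Theorems 5.5 and 5.6). *Let $F$ be a $\varrho$-Lipschitz function of a standard Gaussian vector. Then $\ln\mathbb Ee^F\le\mathbb EF+\varrho^2/2$. Each of the events $F\ge\mathbb EF+u$ and $F\le\mathbb EF-u$, for $u>0$, has probability at most $e^{-u^2/(2\varrho^2)}$.*

## C Proof of Lemma 3.1

Rescale so that $H=1$. We may assume $l\le1/2$, since otherwise the claim is trivial. Write $\mathsf Q=\mathsf Q_1\cdots\mathsf Q_d$, where $\mathsf Q_i$ acts on coordinate $i$. These operators commute and are contractions on $L^1$.

**Step 1: each coordinate error is a derivative.** In one dimension,
$$\mathsf Qh(x)=\sum_k\Lambda\big(x/l-k-\tfrac12\big)\,\frac1l\int_{kl}^{(k+1)l}h.$$
Linear interpolation reproduces affine functions. Hence $\mathsf Qh(x)=\mathbb Eh(x+V)$, where the law of $V$ depends on $x$, $\mathbb EV=0$ and $|V|\le3l/2$.

Let $\Lambda_2(u)=\int_{u-1/2}^{u+1/2}\Lambda$ be the quadratic B-spline. It is nonnegative, $C^1$ and supported on $[-\frac32,\frac32]$. The sums $\sum_k(k-u)^j\Lambda_2(u-k)$ equal $1,0,\frac14$ for $j=0,1,2$.

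If $F'=h$, summation by parts shows that $\sum_kF(kl)\Lambda_2(x/l-k)$ has derivative $\mathsf Qh$. Subtract $F(x)$ and use the identities for $j=0,1$. Applied along coordinate $i$, this gives $(\mathsf Q_i-I)p=\partial_i(pb_i)$, where
$$b_i(x)=\sum_k\Lambda_2(x_i/l-k)\int_0^{kl-x_i}\big(\rho_i(x,s)-1\big)\,ds,\qquad\rho_i(x,s)=\frac{p(x+se_i)}{p(x)}.$$

**Step 2: sums of coordinate errors.** Let $G_i=1+|\partial_if(x)|$ and $|s|\le1$. Smoothness gives $|\ln\rho_i+s\partial_if|\le s^2/2$ and $|\nabla_x\ln\rho_i|\le|s|$. Therefore
$$|\rho_i-1|\le|s|G_ie^{G_i},\qquad|\rho_i-1+s\partial_if|\le s^2G_i^2e^{G_i},\qquad|\nabla_x\rho_i|\le|s|e^{G_i}.$$
The first and third bounds, with the identity for $j=2$, yield
$$|b_i|\le\tfrac18l^2G_ie^{G_i},\qquad\Big(\sum_{j\ne i}(\partial_jb_i)^2\Big)^{1/2}\le\tfrac18l^2e^{G_i}.$$
The second bound and $\mathbb EV=0$ yield
$$|\partial_ib_i|=\big|\mathbb E\rho_i(x,V)-1+b_i\partial_if\big|\le3l^2G_i^2e^{G_i}.$$
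By Lemma B.1, $\mathbb E_pG_i^4e^{2G_i}\le C$. For $A\subseteq[d]$, apply Lemma B.2 to the field $(b_i\mathbf 1_{i\in A})_i$. By Cauchy–Schwarz,
$$\Big\|\sum_{i\in A}(\mathsf Q_i-I)p\Big\|_1\le Cl^2\sqrt{|A|}.\tag{5}$$

**Step 3: random order.** Let $i_1,\dots,i_d$ be a uniform permutation. Put $S_j=\{i_1,\dots,i_j\}$ and $\mathsf Q_S=\prod_{i\in S}\mathsf Q_i$. Then
$$\mathsf Qp-p=\sum_{j=0}^{d-1}\mathsf Q_{S_j}(\mathsf Q_{i_{j+1}}-I)p.$$
Given $S_j$, the index $i_{j+1}$ is uniform outside $S_j$. Take expectations before taking norms, and use (5):
$$\|\mathsf Qp-p\|_1\le\sum_{j=0}^{d-1}\frac1{d-j}\,\mathbb E\Big\|\sum_{i\notin S_j}(\mathsf Q_i-I)p\Big\|_1\le\sum_{j=0}^{d-1}\frac{Cl^2}{\sqrt{d-j}}\le2Cl^2\sqrt d.\qquad∎$$

## D Proof of Lemma 3.2

Each of $d,H,N,\beta,1/a$ is at most $e^\ell$. Taking $a_0$ small makes $\ell$ larger than any required absolute constant. For a small absolute $c_1\le1$, chosen in Step 2, set
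$$\lambda^2=\frac{c_1H}{a\sqrt{d\ell}},\qquad\zeta=e^{-12\ell},\qquad r^2=\frac{24\ell}{\lambda^2},\qquad R=\sqrt d+\sqrt{14\ell},\qquad c=\frac{c_1}{96e}.$$
If $\lambda^2d<1$, no $M\ge1$ satisfies (2), and we take $p=\gamma$. Otherwise $1\le\lambda R\le e^{2\ell}$.

**Step 1: frequencies.** Let $m=\lceil e^{27\ell}\rceil$. We claim that there are $\omega_1,\dots,\omega_m\in\mathbb R^d$ such that, with $k(v)=\frac1m\sum_j\cos(\omega_j\cdot v)$,
$$\frac1m\sum_j(\omega_j\cdot u)^4\le4\lambda^4\quad(|u|=1),\qquad\big|k(v)-e^{-\lambda^2|v|^2/2}\big|\le\zeta\quad(v\in B_{2R}).\tag{6}$$

Draw the $\omega_j$ independently from $\mathcal N(0,\lambda^2I)$. Their empirical fourth-moment tensor has mean squared Frobenius error at most $105\lambda^8d^4/m$. By Markov's inequality, the first property fails with probability at most $1/4$.

When the first property holds, the difference in the second is $3\lambda$-Lipschitz in $v$. It then suffices to have error at most $\zeta/2$ on a $\zeta/(6\lambda)$-net of $B_{2R}$, which needs at most $e^{15d\ell}$ points. By Hoeffding's inequality, this fails with probability at most $2e^{15d\ell-m\zeta^2/8}<1/4$. Fix frequencies satisfying (6).

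**Step 2: the target and its curvature.** For $\xi\sim\mathcal N(0,I_m)$, define
$$g(x)=\sqrt{2/m}\,\sum_j\xi_j\cos(\omega_j\cdot x).$$
This field is even and has covariance $k(x-y)+k(x+y)$. Its variance $s(x)^2$ is at most 2 everywhere and at least $1/2$ on $B_R$. On $B_R$, put $\bar g=g/s$. By (6) and the choice of $r$,
$$|\mathbb E\,\bar g(x)\bar g(y)|\le8\zeta\qquad\text{if }x,y\in B_R,\ |x-y|>r,\ |x+y|>r.\tag{7}$$

Choose a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $B_R$, vanishes outside $B_{2R}$, and satisfies $\|\nabla^i\chi\|\le CR^{-i}$ for $i=1,2$. Set
$$w=e^{a\chi g},\qquad\mathcal Z=\int w\,d\gamma,\qquad p=w\gamma/\mathcal Z.$$

For $i\in\{0,1,2\}$ and a unit vector $u$, the derivative $\partial_u^ig(x)$ is a centered Gaussian of variance at most $8\lambda^{2i}$. By (6), $|\omega_j|\le(4m)^{1/4}\lambda$. Thus on the event $|\xi|^2\le me^{4\ell}$, which fails with probability at most $e^{-4\ell}$, the map $\nabla^ig$ is $e^{C\ell}\lambda^{i+1}$-Lipschitz.

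Take an $e^{-C\ell}/\lambda$-net of $B_{2R}$ and a $1/4$-net of the unit sphere. They give $e^{O(d\ell)}$ pairs $(x,u)$. A Gaussian union bound shows that, with probability at least $1-e^{-3\ell}$,
$$\sup_{B_{2R}}\|\nabla^ig\|\le C\lambda^i\sqrt{d\ell}\qquad(i=0,1,2).$$
Since $1/R\le\lambda$, this implies
$$\|\nabla^2(a\chi g)\|\le Ca\lambda^2\sqrt{d\ell}=Cc_1H\le H/4.\tag{8}$$
Here $C$ does not depend on $c_1$, and the last inequality fixes $c_1$.

**Step 3: tails.** For every real $v$ we have $\mathbb Ew(x)^v\le e^{v^2a^2}$. Markov's and Jensen's inequalities with exponent $1/a$ give
$$\Pr\Big(\int w^{\pm2}d\gamma>2\Big)\le e^42^{-1/a}.$$
Also $\mathcal Z^{-2}\le\int w^{-2}d\gamma$. Hence, with probability at least $1-2e^42^{-1/a}$,
$$\int(p/\gamma)^2\,d\gamma\le4.\tag{9}$$
Writing $y=e^{|u|^2/2}\ge1$, we have
$$\mathbb E_\gamma(\cosh(u\cdot x)-1)^2=\tfrac12y^4-2y+\tfrac32\le(y^2-1)^2,$$
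because the difference equals $\frac12(y-1)^2(y^2+2y-1)$. Since $p$ is even, (9) and Cauchy–Schwarz give
$$\mathbb E_pe^{u\cdot x}\le1+2(e^{|u|^2}-1)\le e^{2|u|^2}.$$
Thus (8) and (9) imply $p\in\mathcal P(H,2)$.

**Step 4: the target has little mass where the field is low.** Let $Z_1\sim\mathcal N(0,1)$, and define
$$\psi(y)=\frac1{1+e^{\beta(y+\beta)}},\qquad\Psi(v)=\mathbb E\psi(Z_1+v),\qquad\theta=\Psi(0).$$
Then $\psi'=-\beta\psi(1-\psi)$ and $\theta\ge\frac12\Pr(Z_1\le-\beta)\ge e^{-3\beta^2}$.

For $v\ge0$, consider the probability density proportional to $\psi(y)e^{-(y-v)^2/2}$. For $u\ge0$, the ratio of its values at $-\beta+u$ and $-\beta-u$ is $e^{(\beta+2v)u}\ge1$. At least half its mass therefore lies in $y\ge-\beta$, where $1-\psi\ge1/2$. It follows that $-\Psi'/\Psi\ge\beta/4$, so $\Psi(v)\le\theta e^{-\beta v/4}$.

For $x\in B_R$, a Gaussian change of measure now gives
$$\mathbb E[\psi(\bar g(x))w(x)]=\Psi(as(x))\,\mathbb Ew(x)\le\theta e^{-a\beta/8}\,\mathbb Ew(x).$$
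Let $\mathcal E$ be the event that
$$\int_{B_R}\psi(\bar g)\,dp\le\theta e^{-a\beta/16}.\tag{10}$$
Integrating the preceding bound against $\gamma$ yields $\mathbb E[\mathcal Z\mathbf 1_{\mathcal E^c}]\le e^{-a\beta/16}\mathbb E\mathcal Z$. Since $\mathbb E\mathcal Z\ge1$, we obtain $\mathbb E[\mathcal Z\mathbf 1_{\mathcal E}]\ge a/20$. Since $\mathbb E\mathcal Z^2\le e^{4a^2}\le2$, Cauchy–Schwarz gives $\Pr(\mathcal E)\ge a^2/800$.

**Step 5: diffuse measures cannot avoid that region.** Put $\eta=\zeta\theta$. For $\nu\in\mathcal F$, define
$$A_\nu=\{x:\ \nu(B(x,r))>\eta\ \text{ or }\ \nu(B(-x,r))>\eta\}.$$
There are at most $1/\eta$ disjoint balls of $\nu$-mass greater than $\eta$. Taking a maximal such collection of radius $r$ shows that $A_\nu$ is covered by at most $2/\eta$ balls of radius $2r$.

Let $\nu^\circ$ be the restriction of $\nu$ to $B_R\setminus A_\nu$, with total mass $|\nu^\circ|$. It does not depend on $\xi$. Define
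$$S_\nu(\xi)=\int\psi(\bar g)\,d\nu^\circ,\qquad\text{so that}\qquad\mathbb ES_\nu=\theta|\nu^\circ|.$$
We have $\nabla_\xi\bar g(x)\cdot\nabla_\xi\bar g(y)=\mathbb E\bar g(x)\bar g(y)$ and $|\psi'|\le\beta\psi$. Hence
$$\begin{aligned}|\nabla_\xi S_\nu|^2&\le\beta^2\iint\psi(\bar g(x))\,\psi(\bar g(y))\,|\mathbb E\bar g(x)\bar g(y)|\,d\nu^\circ(x)\,d\nu^\circ(y)\\&\le\beta^2\big(8\zeta S_\nu^2+2\eta S_\nu\big)\le8\beta^2\zeta\,(S_\nu+\theta)^2.\end{aligned}$$
The second inequality uses (7) for distant pairs. For each $x\notin A_\nu$, the remaining $y$ have mass at most $2\eta$, and both $\psi$ and the correlation are bounded by 1.

So $\ln(S_\nu+\theta)$ is $\varrho$-Lipschitz in $\xi$, with $\varrho^2\le8e^{-10\ell}$. Apply Lemma B.3 with $u=e^{-3\ell}$. Except with probability $\exp(-e^{4\ell}/16)$,
$$S_\nu+\theta\ge e^{-2u}\,\theta\,(|\nu^\circ|+1).$$
Since $N\le e^\ell$, a union bound shows that, with probability at least $1-e^{-3\ell}$,
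$$|\nu^\circ|\le S_\nu/\theta+4e^{-3\ell}\qquad\text{for all }\nu\in\mathcal F.\tag{11}$$

**Step 6: conclusion.** The failure probabilities of (8), (9) and (11) sum to at most $2a^3+2e^42^{-1/a}$. For small $a_0$, this is less than $a^2/800$. Fix $\xi$ for which (8)–(11) all hold.

Let $\mu$ be as in the lemma. Put $\delta_\mu=\sup_A(\mu(A)-p(A))$ and $U=B_R^c\cup\bigcup_{j\le M}A_{\nu_j}$. By Lemma B.3, $\gamma(B_R^c)\le e^{-7\ell}$. Bounding the Gaussian density by its maximum, every ball of radius $2r$ has $\gamma$-mass at most
$$\Big(\frac{4er^2}d\Big)^{d/2}=\Big(\frac{a\ell^{3/2}}{cH\sqrt d}\Big)^{d/2}.$$
Since $1/\eta\le e^{12\ell+3\beta^2}$, condition (2) gives $\gamma(U)\le e^{-7\ell}+2e^{-8\ell}\le e^{-6\ell}$. By (9), $p(U)\le2e^{-3\ell}$.

Now use (11), followed by $0\le\psi\le1$ and (10):
$$\begin{aligned}\sum_jq_j&\le\mu(U)+\sum_jq_j|\nu_j^\circ|\le\delta_\mu+6e^{-3\ell}+\frac1\theta\int_{B_R}\psi(\bar g)\,d\mu\\&\le e^{-a\beta/16}+6e^{-3\ell}+(1+1/\theta)\,\delta_\mu.\end{aligned}$$
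This implies (3). ∎

## E Proofs for Multiscale Decoding

In both proofs, rescale so that $H=1$.

### E.1 Proof of Lemma 3.3

Let $l_j=2^{-j}l_0$, and let $I_j$ be multilinear interpolation on $l_j\mathbb Z^d$:
$$I_jh(x)=\sum_kh(l_jk)\prod_i\Lambda(x_i/l_j-k_i)=\mathbb Eh(x+V).$$
Here $V$ has independent centered coordinates, each lying in an interval of length $l_j$. In particular, $|V|^2\le dl_j^2\le1/2$.

Put $\Gamma=d+|\nabla f|^2$. Smoothness gives
$$\tfrac12\Gamma(x)\le\Gamma(x+V)\le2\Gamma(x),\qquad|f(x+V)-f(x)-V\cdot\nabla f(x)|\le\tfrac12dl_j^2.$$
Define $u_j=p\,e^{-2l_j^2\Gamma}$ and $h_j=I_ju_j$. Hoeffding's lemma yields
$$h_j\le p\exp\big(-l_j^2\Gamma+\tfrac12dl_j^2+\tfrac18l_j^2|\nabla f|^2\big)\le p\,e^{-l_j^2\Gamma/2}=u_{j+1}\le p.$$
Jensen's inequality yields $h_j\ge p\,e^{-5l_j^2\Gamma}$. Hence $h_j\to p$ pointwise. Since $\mathbb E_p\Gamma\le2d$, we also have $\int h_j\ge1-5\cdot4^{-j}$.

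The grids are nested, so $I_{j+1}h_j=h_j$. Consequently,
$$p=I_0u_0+\sum_{j\ge0}I_{j+1}(u_{j+1}-h_j).$$
Every interpolated function in this sum is nonnegative. The sum therefore expresses $p$ as a mixture of the laws of $l_j(k+W)$. The mixture level $J$ satisfies $\Pr(J>j)=1-\int h_j\le5\cdot4^{-j}$, so $\mathbb EJ\le7$. ∎

### E.2 Proof of Lemma 3.4

Put $\varphi=\Delta p/p=|\nabla f|^2-\Delta f$. For $0\le s\le1/2$, the map $x\mapsto x-s\nabla f(x)$ is a $C^1$ diffeomorphism. Using $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$, we get
$$1=\int p(x-s\nabla f)\det(I-s\nabla^2f)\,dx\ge\mathbb E_p\exp\big(s\varphi-\tfrac12s^2|\nabla f|^2-s^2d\big).$$
Averaging Lemma B.1 over $u\sim\mathcal N(0,s^2I)$ gives
$$\mathbb E_pe^{s^2|\nabla f|^2/2}\le(1-s^2)^{-d/2}\le e^{s^2d}.$$
By Cauchy–Schwarz, $\mathbb E_pe^{s\varphi/2}\le e^{s^2d}$. Take $s=\frac12\sqrt{t/d}$, so that $s\alpha/2=2t$. Since $y_+\le e^{2ty}$ for all real $y$,
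$$\delta_0:=\mathbb E_p(\varphi/\alpha-1)_+\le e^{t/4-2t}\le e^{-t}.$$

The law $\mathcal K$ of $\sqrt{2\tau/\alpha}\,Z$ has Fourier transform $(1+|\omega|^2/\alpha)^{-1}$. Lemma B.2 shows that $\Delta p\in L^1$, so
$$p=\mathcal K*v,\qquad v=p-\Delta p/\alpha.$$
Here $\int v=1$ and $\int v_-=\delta_0$. Let $Y$ have density $v_+/(1+\delta_0)$. Its convolution with $\mathcal K$ is at least $p/(1+\delta_0)$, and is therefore within $\delta_0$ of $p$ in TV.

Finally, $v_+\le p(1+|\varphi|/\alpha)$ and $\mathbb E_p\varphi^2\le2d\le\alpha^2$. Cauchy–Schwarz gives the bound on $\mathbb E|Y_i|$. ∎

## F Proofs of the Main Results

### F.1 Proof of Theorem 4.1

**(i)** Let $K\ge2$ be the least power of two for which $l=2L/K$ satisfies $C_0Hl^2\sqrt d\le\epsilon$. This $K$ obeys the stated bound, and the cubes of Algorithm 1 are cells of $l\mathbb Z^d$.

Let $\tilde p$ be $p$ conditioned on $[-L,L]^d$. A union bound gives $\mathrm{TV}(\tilde p,p)\le2de^{-L^2/(2\sigma^2)}=\epsilon$. The output law is $\mathsf Q\tilde p$, and Lemma 3.1 gives
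$$\mathrm{TV}(\mathsf Q\tilde p,p)\le\mathrm{TV}(\tilde p,p)+\mathrm{TV}(\mathsf Qp,p)\le2\epsilon.$$

**(ii)** Rescale so that $\sigma=2$ and $H=\kappa/4\ge2$. Let $\mathcal F$ contain all laws that the class assigns to strings of length at most $n_*$, so we may take $N=P+n_*+1$. Apply Lemma 3.2 with $\beta=1$, $a=2000\epsilon$ and $\ell=C\ell_*$. Choose $\epsilon_0$ so that $a\le\min\{a_0,1/40\}$.

Suppose that $n\le n_*$, that $M=2^n$ satisfies (2), and that $\mathrm{TV}(\hat p,p)\le\epsilon$. Then (3), with $\mu=\hat p$, gives
$$1\le e^{-a/16}+a^2+41\epsilon\le1-a/40+41\epsilon<1,$$
a contradiction. Hence either $n>n_*$ or $M=2^n$ violates (2). Both alternatives imply (4).

When $\kappa=8$ we have $H=2$, so $\frac12I\preceq\nabla^2f\preceq\frac32I$. ∎

### F.2 Proof of Corollary 4.2

We convert each mixture into one with at most $M$ components from a finite dictionary that does not depend on $p$.

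**Product measures.** Use the grid of Theorem 4.1(i). Let $\mathsf Q'$ round each coordinate to the nearest of its $K$ cell centers and then add $lW$. As above, $\mathrm{TV}(\mathsf Q'p,p)\le2\epsilon$, so $\mathrm{TV}(\mathsf Q'\hat p,p)\le3\epsilon$.

For a product measure $\nu$, the law $\mathsf Q'\nu$ is determined by $d$ probability vectors of length $K$. Round these to probability vectors whose entries are multiples of $1/\lceil dK/\epsilon\rceil$. This changes the law by at most $\epsilon$. The resulting dictionary has logarithmic size $O(dK\ln(dK/\epsilon))$.

**Gaussians.** Convolve the mixture with $\mathcal N(0,hI)$, where $h=\epsilon/(H\sqrt d)$. By the heat equation and Lemma B.2, this convolution moves $p$ by at most $\frac h4\|\Delta p\|_1\le\epsilon$ in TV. The smoothed mixture is thus within $2\epsilon$ of $p$. With $R_0=\sigma\sqrt{d/\epsilon}$, it has mass at most $3\epsilon$ outside $B_{R_0}$.

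A Gaussian whose mean lies outside $B_{R_0}$, or whose covariance has norm above $4R_0^2$, puts at least half its mass outside that ball. Such components have total weight at most $6\epsilon$. Replace them by $\mathcal N(0,hI)$.

All means now lie in $B_{R_0}$, and all covariances lie between $hI$ and $4R_0^2I$. By the Gaussian KL formula and Pinsker's inequality, $O(\ln(\kappa d/\epsilon))$ bits per entry specify each component to TV error $\epsilon$.

In both cases the final error is at most $9\epsilon$. The union of the two dictionaries has size $2^P$ with $P=\mathrm{poly}(\kappa d/\epsilon)$. Apply Theorem 4.1(ii), with error $9\epsilon$ and $n=\lceil\log_2M\rceil$, to all lookup tables into this union. ∎

### F.3 Proof of Theorem 4.3

**(i)** Put $j_*=\lceil\frac12\log_2(\kappa\sqrt{dt})\rceil$. For each coordinate, the string specifies integers $j_i\ge j_*$ and $k_i$, and the decoder returns $x_i=\sigma2^{-j_i}(k_i+W_i)$.

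Encode $j_i-j_*$ in unary. Encode $k_i$ by its sign, the $j_i$ lowest bits of $|k_i|$, and $\lfloor|k_i|2^{-j_i}\rfloor$ in unary. This code is prefix-free. Since $|k_i|2^{-j_i}\le|x_i|/\sigma+1$, coordinate $i$ costs at most
$$j_*+2(j_i-j_*)+|x_i|/\sigma+4$$
bits. It remains to construct a latent law with $\mathbb E(j_i-j_*)\le C$ and $\mathbb E|x_i|\le C\sigma$.

If $t=d$, apply Lemma 3.3 to $p$ with $l_0=\sigma2^{-j_*-1}$. The output law is exactly $p$, and both requirements hold.

If $t<d$, draw $(Y,\tau)$ from Lemma 3.4. Given this pair, the desired coordinates are independent Gaussians of variance $2\tau/\alpha$. Apply Lemma 3.3 in dimension one to each of them, with $l_0=\sigma2^{-j}$, where $j\ge j_*$ is the least integer for which $l_0^2\le\tau/\alpha$.

Then $j\le j_*+3+\frac12|\log_2\tau|$, so $\mathbb E(j_i-j_*)\le C$. Also $\mathbb E|x_i|\le2\sigma+\sqrt{2/\alpha}\le3\sigma$. The TV error is at most $e^{-t}=\epsilon$.

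**(ii)** Rescale so that $\sigma=2$. Let $\mathcal F$ contain all laws assigned to strings of length at most $\bar n_*$. Apply Lemma 3.2 with
$$N=P+\bar n_*+1,\qquad\beta=\sqrt{t/6},\qquad a=\frac{16\ln t}\beta,\qquad\ell=C\bar\ell_*.$$
These choices are admissible when $t$ is large.

Let $n_1\le\bar n_*$ be the largest integer for which $M=2^{n_1+1}$ satisfies (2). Since $\beta^2\le d$ and $\ln t\le\bar\ell_*$,
$$n_1\ge\bar n_*-Cd\ln\bar\ell_*-C\bar\ell_*.$$
If $n_1<0$, there is nothing to prove. Otherwise, let $\mu$ be the part of $\hat p$ contributed by strings of length at most $n_1$. It has fewer than $2^{n_1+1}$ components. Since $\mu\le\hat p$, we have $\mu(A)-p(A)\le\epsilon\le e^{-t}$ for every $A$. By (3), and because $e^{-\ell}\le1/d\le1/t$,
$$\Pr_{z\sim q}(|z|\le n_1)\le\frac1t+\frac1{t^2}+2e^{-t/2}\le\frac2t.$$
The expected length is therefore at least $(1-2/t)\,n_1$. ∎
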